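# Graph Convolutional Networks Lose No Expressive Power above a Sharp Weight Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Oono and Suzuki proved that a ReLU Graph Convolutional Network (GCN) loses its node features exponentially fast in depth when the spectral norm $s$ of its weights is small. They left open what happens on sparse graphs and for larger weights. We show that there is an all-or-nothing transition. Consider large sparse graphs whose local limit has spectral radius $\rho$. If $s\rho<1$, every GCN forgets the features exponentially fast. If $s\rho>1$, a GCN with feature-independent node tags, and without skip connections, normalization layers or biases, simulates any finite-state message-passing network. The simulation is exact at every large depth on all but an arbitrarily small fraction of the nodes. The weights do not depend on the particular graph, and the width depends on neither its size nor the depth. The threshold is $(\Delta+1)/(1+2\sqrt{\Delta-1})$ for the class of graphs of maximum degree $\Delta$, and it is $1$ for Erdős–Rényi graphs of any constant average degree. On denser Erdős–Rényi graphs, we prove a jump from collapse to exact retention of all features at $\frac12\sqrt{Np/(1-p)}$. The mechanism on sparse graphs is that a ReLU layer has finitely supported fixed points exactly when its gain exceeds $1/\rho$.

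## 1 Introduction

A GCN (Kipf & Welling, 2017) alternates averaging over neighbors with a node-wise linear map and a ReLU. Repeated averaging blurs the nodes together. This *over-smoothing* (Li et al., 2018) is the usual explanation for the poor performance of deep GCNs, and it has motivated many changes to the architecture.

Oono & Suzuki (2020) proved that over-smoothing persists in the presence of the ReLU. Let $s$ bound the singular values of the weights, and let $\lambda$ be the largest modulus of a non-trivial eigenvalue of the propagation matrix. After $L$ layers, the signal is within $O((s\lambda)^L)$ of a space $\mathcal M$ that records only degrees and connected components. As they pointed out, this covers few networks on sparse graphs, where $\lambda$ is typically close to $1$. Whether depth really limits the expressive power of a GCN with moderate weights therefore remained open.

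Showing that the signal can stay away from $\mathcal M$ does not settle this. One amplified eigenvector achieves that much, and it stores one number about the whole graph. Node classification needs information about each node, and it should not need a wider network or new weights whenever the graph grows.

In this paper, we determine the weight norm at which this becomes possible. It is the inverse spectral radius of the local limit of the graphs. Immediately above it, a plain GCN can carry out any finite-state message-passing computation and hold the result for arbitrarily many layers.

The proof uses the ReLU to stop diffusion. When $s\rho>1$, there are finitely supported signals, which we call *solitons*, that a layer reproduces exactly: averaging spreads them, the weight amplifies them, and the ReLU cuts off the tail. Each node keeps its state in a nearby soliton. Reading and updating the states takes a bounded number of layers with large weights. By homogeneity, that cost can be spread over layers that only hold the solitons.

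We make four contributions.

- We prove the all-or-nothing transition at $s\rho=1$ for locally convergent graph sequences (Theorem 1).
- We show that one GCN simulates a given message-passing program on all graphs of maximum degree $\Delta$, with constant slowdown and at the optimal weight norm (Theorem 2).
- We characterize the existence of solitons on every locally finite graph and build the simulation from them (Theorems 3 and 4).
- We find the sharp threshold on Erdős–Rényi graphs, both in the sparse regime and in the regime studied by Oono and Suzuki (Theorems 5 and 6).

## 2 Related Work

**Over-smoothing.** The contraction theorem of Oono & Suzuki (2020) has been extended to the Dirichlet energy (Cai & Wang, 2020) and to attention (Wu et al., 2023). Roth & Liebig (2023) and Arnaiz-Rodriguez & Errica (2026) stressed that rescaling the weights can stop such quantities from decaying without making the nodes any easier to separate. For this reason, we measure expressive power by exact computation with a fixed read-out.

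**Avoiding Over-smoothing.** Most positive results change the architecture, for example by residual connections or normalization (Chen et al., 2020; Scholkemper et al., 2025), or by removing the top eigenvector (Chen et al., 2026). The closest work on the unchanged architecture is that of Epping et al. (2024). They found that infinitely wide random GCNs have a non-collapsing phase at large weight variance. Zhu et al. (2026) obtain non-constant patterns from Turing instabilities. These two works show that representations can remain distinct. We determine when a network of bounded width can retain and process the feature of every node.

**Expressive Power with Identifiers.** Identifiers and random features allow general message-passing networks to simulate local algorithms (Loukas, 2020; Sato et al., 2021; Abboud et al., 2021), and we borrow this device. In those models, each node has direct access to its own previous state and the weights are unconstrained, so memory is free. A GCN node sees only an average, and our subject is the cost of memory.

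**Localized States and Local Spectra.** Localized fixed points are known as bumps in neural field theory (Amari, 1977). Their relation to quadratic optimization is classical for threshold-linear networks (Hahnloser et al., 2003) and for free boundary problems (Berestycki & Brezis, 1980). Our bound on their support resembles the one for $\ell_1$-regularized PageRank (Fountoulakis et al., 2019). The negative half of Theorem 1 is elementary, and is close in spirit to correlation decay for local algorithms (Backhausz et al., 2015).

## 3 Problem Setting and Main Result

### 3.1 Notation

Graphs are simple and locally finite. We write $B(v,r)$ for the ball of radius $r$, $\Gamma(v):=B(v,1)$ for the closed neighborhood, and $\tilde d_v:=|\Gamma(v)|$. Nodes with the same closed neighborhood are *twins*. With $\tilde A:=A+I$ and $\tilde D:=\mathrm{diag}(\tilde d_v)$, set
$$P:=\tilde D^{-1/2}\tilde A\tilde D^{-1/2},\qquad Q:=\tilde D^{-1}\tilde A .$$
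The ReLU is $\sigma$, and $\|\cdot\|$ is the Euclidean or operator norm. For a random vector, $\operatorname{Var}Y:=\mathbb E\|Y-\mathbb EY\|^2$.

For a finite node set $\Lambda$, let $\mathrm{vol}(\Lambda):=\sum_{v\in\Lambda}\tilde d_v$, and let $\rho(\Lambda)$ be the norm of the principal submatrix of $P$ on $\Lambda$. The *spectral radius* of $G$ is $\rho(G):=\sup_\Lambda\rho(\Lambda)\le1$. It equals $1$ for finite graphs and for lattices. For the $\Delta$-regular tree, it equals
$$\rho_\Delta:=\frac{1+2\sqrt{\Delta-1}}{\Delta+1}$$
(Kesten, 1959).

A sequence of possibly random $N$-node graphs $G_N$ *converges locally* to a random connected rooted graph $(G,o)$ if, for every $r$, the $r$-ball around a uniform node converges in law to $B(o,r)$ (Benjamini & Schramm, 2001).

### 3.2 Networks and Programs

Each node has a feature $q_v$ in a finite set $\Sigma$. A *program* is a sequence of arbitrary maps $F_t$ with values in $\Sigma$, run as
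$$q^{(0)}_v=q_v,\qquad q_v^{(t)}=F_t\big(q_v^{(t-1)},\{\!\{q_u^{(t-1)}:u\sim v\}\!\}\big).$$
This includes every message-passing network of fixed width and precision, with any aggregation, attention or residual connections.

An *$s$-GCN* of width $C$ and depth $L$ consists of a node-wise embedding $X_v^{(0)}=\mathrm{emb}(q_v,\tau_v)\in\mathbb R^C$, the layers
$$X^{(l)}=\sigma(PX^{(l-1)}W_l),\qquad \|W_l\|\le s,$$
and a linear read-out $X_v^{(L)}W_{\rm out}$. The *tag* $\tau_v$ is an additional input that does not depend on the features. We use two kinds of tags. Given a cut-off $\Delta\ge2$, call a node of degree greater than $\Delta$ a *hub*.

- **Local identifiers of range $R$.** Hubs have color $0$. The other nodes have colors $c_v\in[K]$, where $K=\Delta^{2R+1}$, and two nodes joined by a hub-free path of length at most $2R$ have different colors. A greedy coloring achieves this. The tag is $(\tilde d_v,c_v,c(\Gamma(v)))$.
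- **Free colors.** The tag is $(\tilde d_v,c_v)$, with no constraint on $c_v\in[K]$. We will draw these colors independently at random.

The read-out is divided into blocks in $\mathbb R^\Sigma$, one for each color and one labelled $*$. The network *outputs* $y\in\Sigma$ at $v$ if block $c_v$ is $\sqrt{\tilde d_v}$ times the one-hot vector of $y$. It outputs $y$ *directly* if this holds for block $*$.

### 3.3 Main Result

**Theorem 1.** *Suppose that $G_N$ converges locally to $(G,o)$ and that $\rho(G)=\rho$ almost surely.*

*(i) Let $s\rho<1$. Take any tags and any $s$-GCNs of depth $L$, of any width. Conditionally on the graph and the tags, suppose that the features are independent and $\operatorname{Var}X_v^{(0)}\le\kappa$ for all $v$. Then the conditional variances satisfy*
$$\limsup_{N\to\infty}\ \mathbb E\,\frac1N\sum_v\operatorname{Var}X_v^{(L)}\le \kappa\,(s\rho)^{2L}.$$

*(ii) Let $s\rho>1$. For every program, $T\ge0$ and $\varepsilon>0$, there are $\Delta,R,C,L_0$ and $s$-GCNs of width $C$, one for each depth $L\ge L_0$, with the following properties. They share one embedding and one read-out, and they do not depend on $N$. For all large $N$, there is a set of nodes of $G_N$, of expected size at least $(1-\varepsilon)N$, on which all these networks output $q_v^{(T)}$, for every input and every choice of local identifiers of range $R$.*

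In (i), any fixed read-out, even one selected by the tag, has exponentially small average covariance with any bounded target. The embedding in (ii) has bounded conditional variance, so the two parts concern the same class of networks. Part (ii) is uniform in $L$ and includes depths far larger than $N$.

When the degrees are bounded, no node is left out and the computation can continue indefinitely.

**Theorem 2.** *Let $\Delta\ge2$, $s>1/\rho_\Delta$, and let $\Sigma$ be finite. There are $R,C,k$, an embedding and a read-out with the following property. For every program, every $T\ge0$ and every $L\ge k(T+1)$, one $s$-GCN of width $C$ and depth $L$ outputs $q_v^{(T)}$ at every node of every finite graph of maximum degree at most $\Delta$, for every input and every choice of local identifiers of range $R$. For $s<1/\rho_\Delta$ and $|\Sigma|\ge2$, this is impossible even for $T=0$.*

For example, $1/\rho_3\approx1.045$ and $1/\rho_{10}=11/7$. Above the threshold, $L$ GCN layers can perform $\Omega(L)$ rounds of arbitrary message passing.

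## 4 Solitons and Their Application to GCN

For a gain $a>1$, consider the monotone map
$$\Phi(x):=\sigma(aQx-\mathbf 1).$$
After multiplication by $\tilde D^{1/2}$, this is one channel of a GCN layer. The constant is supplied by a second channel that lies in $\mathcal M$ (Lemma 1). An *$a$-soliton* is a non-zero, finitely supported $x$ with $\Phi(x)=x$. For instance, $\frac17(\dots,0,9,15,9,0,\dots)$ is a $2$-soliton on the infinite path.

**Theorem 3.** *A locally finite graph $G$ has an $a$-soliton if and only if $a\rho(G)>1$. Moreover, if a finite set $\Lambda$ satisfies $a\rho(\Lambda)\ge1+b_0\,\mathrm{vol}(\Lambda)$ with $b_0>0$, then some $a$-soliton is supported within a distance of $\Lambda$ that depends only on $a$ and $b_0$. The support can be taken connected.*

The proof maximizes a quadratic form over non-negative signals of unit mass. The optimality conditions bound the volume of the support. Hence only finitely many optimal values occur, and enlarging the domain soon stops improving the value. See Appendix A.

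Fix $r\ge1$. The *homes* of a node $v$ are the connected subsets of $B(v,r)$ that are supports of $a$-solitons. We call $v$ *pinned* if it has a home and no other node has the same distances to all the homes of $v$. We call $v$ *good* if it has a home and $B(v,8r+4)$ contains no hub. With free colors, a good node must also satisfy that this ball induces a tree with at least three nodes, all of different colors.

**Theorem 4.** *Fix $1<a<s$, $r$, $\Delta$ and $\Sigma$. Use either local identifiers of range $R=7r+2$ or free colors from a fixed set $[K]$. There are $C,k$, an embedding and a read-out such that, for every program, $T\ge0$ and $L\ge k(T+1)$, one $s$-GCN of width $C$ and depth $L$ has the following property. On every finite graph, for all features and tags, it outputs $q_v^{(T)}$ at each node $v$ for which all nodes of $B(v,T)$ are good. If $v$ is also pinned, it outputs $q_v^{(T)}$ directly.*

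Nothing is assumed about the rest of the graph. This is the delicate point: the layers amplify, so a single faulty signal could grow and eventually cover everything. The construction in Appendix B ensures that every signal written to memory lies below a true soliton.

## 5 Asymptotic Behavior of GCN on Erdős–Rényi Graph

On locally tree-like graphs, independent random colors can replace the identifiers, and the read-out does not need the tag. Recall that the *2-core* is the largest subgraph of minimum degree at least two.

**Theorem 5.** *In Theorem 1, suppose that $G$ is almost surely a tree and that $s\rho>1$. Use independent uniform free colors from a sufficiently large fixed set. Then networks as in part (ii) output $q_v^{(T)}$ directly at all nodes of the 2-core outside a set of expected size at most $\varepsilon N$.*

*For $G_{N,d/N}$ with any constant $d$, we have $\rho=1$, so the threshold is $s=1$. In this model, if $s>6$, the 2-core can be replaced by the union of all components with at least three nodes.*

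We now turn to the regime $Np/\log N\to\infty$. Here Oono & Suzuki (2020, Theorem 3) proved information loss for $s$ up to a constant times $\sqrt{Np/\log N}$.

Give each node an independent uniform pair $(c_v,\xi_v)\in[K]\times\{+,-\}$, and let row $v$ of $Z$ be the one-hot vector of $(q_v,c_v,\xi_v)$. With $\pi_v:=\tilde d_v/\sum_u\tilde d_u$ and a constant $\gamma$, we use the input
$$X^{(0)}=\tilde D^{1/2}\,[\,Z,\ \mathbf 1\pi^\top Z,\ \gamma\mathbf 1\,].$$
The last two blocks lie in $\mathcal M$. The middle block holds the column means and can be omitted when $Np=N^{o(1)}$.

**Theorem 6.** *Let $p\le1/2$, $Np/\log N\to\infty$ and $s_*:=\frac12\sqrt{Np/(1-p)}$. Fix $\varepsilon\in(0,1)$ and $\Sigma$.*

*(i) With probability $1-o(1)$, every GCN on $G_{N,p}$ with $s\le(1-\varepsilon)s_*$ shrinks the distance to $\mathcal M$ by a factor of at most $1-\varepsilon/2$ in every layer, for every input.*

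*(ii) There are $k=k(\varepsilon)$, $K=N^{o(1)}$, $\gamma$, a read-out, and an infinite sequence of weights of width $O(K)$ and norm at most $(1+\varepsilon)s_*$, all depending only on $N,p,\varepsilon,\Sigma$, such that the graph has the following property with probability $1-o(1)$. For each $q\in\Sigma^N$, with probability $1-o(1)$ over the pairs $(c_v,\xi_v)$, the network outputs $q_v$ directly at every node and every depth divisible by $k$. If $Np\ge(\log N)^{2k+3}$, then $K=O(\log N)$.*

Part (i) combines the theorem of Oono and Suzuki with known estimates for random matrices. Part (ii) is the new half. It shows that their condition $s\lambda<1$ marks the exact boundary between collapse and lossless propagation on these graphs. The proof is in Appendix D.

## 6 Discussion

**Role of Non-linearity.** On a regular graph with i.i.d. input rows, each output channel of a linear GCN has the form $\sum_u(P^L)_{vu}Y_u$ with i.i.d. $Y_u$, whatever the weights are. Its correlation with any function of the input at $v$ is at most $(P^L)_{vv}/\sqrt{(P^{2L})_{vv}}$. On a regular tree, this tends to zero because the spectral measure has no atoms. Theorem 5 therefore has no linear counterpart at any weight norm.

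**Relation to the Spectral Gap.** For random $\Delta$-regular graphs with $\Delta\ge3$, $\lambda\to\rho_\Delta$ in probability (Friedman, 2008), so our threshold agrees with that of Oono and Suzuki. For graphs with communities, $\lambda$ can exceed $\rho$. When $1/\lambda<s<1/\rho$, the mean signal may survive along the outlying eigenvectors, while Theorem 1(i) shows that the individual features do not.

**Role of Tags.** A direct output cannot be required at every node. Twins have equal representations after one layer, and the difference between two leaves with a common neighbor is multiplied by at most $s/2$ per layer. This is why the general read-out uses the color, and why Theorem 5 refers to the 2-core.

**Limitations.** Our results concern what weights exist, and not what training finds. We make no attempt to optimize the constants $C$ and $k$, which are very large. However, in Theorem 2 all activations lie in a finite set independent of $N$ and $L$, so no information is hidden in growing precision. Theorem 1(i) takes $N\to\infty$ before $L\to\infty$, as is natural for weights that must serve all graph sizes. The critical case $s\rho=1$ remains open.

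## 7 Conclusion

The loss of expressive power in deep GCNs is one side of a sharp transition in the weight norm. On large sparse graphs, the transition occurs at the inverse spectral radius of the local limit. Above it, the ReLU sustains localized memory, and a plain GCN of bounded width simulates general finite-state message passing at any depth. It would be interesting to know whether trained networks use such localized states.

## References

- R. Abboud, İ. İ. Ceylan, M. Grohe, T. Lukasiewicz. The surprising power of graph neural networks with random node initialization. *IJCAI*, 2021.
- D. Aldous, R. Lyons. Processes on unimodular random networks. *Electron. J. Probab.*, 2007.
- S. Amari. Dynamics of pattern formation in lateral-inhibition type neural fields. *Biol. Cybern.*, 1977.
- A. Arnaiz-Rodriguez, F. Errica. Oversmoothing, "oversquashing", heterophily, long-range, and more. *ICLR*, 2026.
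- Á. Backhausz, B. Szegedy, B. Virág. Ramanujan graphings and correlation decay in local algorithms. *Random Struct. Algorithms*, 2015.
- F. Benaych-Georges, C. Bordenave, A. Knowles. Spectral radii of sparse random matrices. *Ann. Inst. H. Poincaré Probab. Statist.*, 2020.
- I. Benjamini, O. Schramm. Recurrence of distributional limits of finite planar graphs. *Electron. J. Probab.*, 2001.
- H. Berestycki, H. Brezis. On a free boundary problem arising in plasma physics. *Nonlinear Anal.*, 1980.
- S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford, 2013.
- C. Cai, Y. Wang. A note on over-smoothing for graph neural networks. arXiv:2006.13318, 2020.
- M. Charikar, K. Chen, M. Farach-Colton. Finding frequent items in data streams. *ICALP*, 2002.
- M. Chen, Z. Wei, Z. Huang, B. Ding, Y. Li. Simple and deep graph convolutional networks. *ICML*, 2020.
- Q. Chen, W. Li, M. Qin, J. Hou. A spectral theory of normalized corrected GNN propagation. arXiv:2606.23572, 2026.
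- B. Epping, A. René, M. Helias, M. T. Schaub. Graph neural networks do not always oversmooth. *NeurIPS*, 2024.
- K. Fountoulakis, F. Roosta-Khorasani, J. Shun, X. Cheng, M. W. Mahoney. Variational perspective on local graph clustering. *Math. Program.*, 2019.
- J. Friedman. A proof of Alon's second eigenvalue conjecture and related problems. *Mem. AMS*, 2008.
- R. Hahnloser, H. S. Seung, J.-J. Slotine. Permitted and forbidden sets in symmetric threshold-linear networks. *Neural Comput.*, 2003.
- H. Kesten. Symmetric random walks on groups. *Trans. AMS*, 1959.
- T. Kipf, M. Welling. Semi-supervised classification with graph convolutional networks. *ICLR*, 2017.
- Q. Li, Z. Han, X.-M. Wu. Deeper insights into graph convolutional networks for semi-supervised learning. *AAAI*, 2018.
- A. Loukas. What graph neural networks cannot learn: depth vs width. *ICLR*, 2020.
- A. Nilli. On the second eigenvalue of a graph. *Discrete Math.*, 1991.
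- K. Oono, T. Suzuki. Graph neural networks exponentially lose expressive power for node classification. *ICLR*, 2020.
- A. Roth, T. Liebig. Rank collapse causes over-smoothing and over-correlation in graph neural networks. *LoG*, 2023.
- R. Sato, M. Yamada, H. Kashima. Random features strengthen graph neural networks. *SDM*, 2021.
- M. Scholkemper, X. Wu, A. Jadbabaie, M. T. Schaub. Residual connections and normalization can provably prevent oversmoothing in GNNs. *ICLR*, 2025.
- L. Tran, V. Vu, K. Wang. Sparse random graphs: eigenvalues and eigenvectors. *Random Struct. Algorithms*, 2013.
- X. Wu, A. Ajorlou, Z. Wu, A. Jadbabaie. Demystifying oversmoothing in attention-based graph neural networks. *NeurIPS*, 2023.
- J. Zhu et al. Stability-shaped deep graph learning. arXiv:2610.06344, 2026.

## A Proof of Theorem 3

Use the inner product $\langle x,y\rangle:=\sum_v\tilde d_vx_vy_v$. In it, $Q$ is self-adjoint and unitarily equivalent to $P$.

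If $x$ is a soliton, then $aQx=x+1$ on its support. Hence $a\langle x,Qx\rangle=\langle x,x\rangle+\langle x,\mathbf 1\rangle>\langle x,x\rangle$, and $a\rho(G)>1$.

For the converse, it suffices to prove the quantitative claim. For a finite non-empty set $\Lambda'$, put
$$b(\Lambda'):=\max\{\langle x,(aQ-I)x\rangle:\ x\ge0,\ \langle x,\mathbf 1\rangle=1,\ \operatorname{supp}x\subseteq\Lambda'\}.$$
Let $x$ be a non-negative Perron vector of the submatrix of $Q$ on $\Lambda$, with $\langle x,\mathbf 1\rangle=1$. By the Cauchy–Schwarz inequality, $\langle x,x\rangle\ge1/\mathrm{vol}(\Lambda)$. Thus $b(\Lambda)\ge(a\rho(\Lambda)-1)/\mathrm{vol}(\Lambda)\ge b_0$.

Now let $\Lambda'\supseteq\Lambda$, and let $x$ be any maximizer for $\Lambda'$, with support $S$. The first-order conditions give a number $\mu$ such that $aQx-x\le\mu$ on $\Lambda'$, with equality on $S$. Pairing with $x$ identifies $\mu$, so
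$$aQx-x\le b(\Lambda')\ \text{ on }\Lambda',\qquad\text{with equality on }S. \tag{1}$$
Summing over $S$ with weights $\tilde d_v$ gives
$$b(\Lambda')\,\mathrm{vol}(S)\le a\langle Qx,\mathbf 1\rangle-1=a-1.$$
Therefore $b(\Lambda')=b(S)$ for a set $S$ of volume at most $(a-1)/b_0$. The value $b(S)$ is determined by the graph induced on $S$ and the degrees of its nodes. Hence $b(\Lambda')$ takes at most $n$ values, where $n$ depends only on $a$ and $b_0$.

Let $\Lambda_j$ be the set of nodes within distance $j$ of $\Lambda$. The sequence $b(\Lambda_j)$ is non-decreasing, so $b(\Lambda_j)=b(\Lambda_{j+1})=:b$ for some $j<n$. A maximizer $x$ for $\Lambda_j$ is then also a maximizer for $\Lambda_{j+1}$, so (1) holds on $\Lambda_{j+1}$. Outside $\Lambda_{j+1}$, we have $Qx=x=0$. Thus $x=\sigma(aQx-b\mathbf 1)$ everywhere, and $x/b$ is a soliton.

Finally, restrict a soliton to one connected component of its support. This leaves $Qx$ unchanged on that component, makes it zero on the other components, and does not increase it elsewhere. The restriction is therefore a soliton. ∎

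## B Proof of Theorem 4

### B.1 Four lemmas

We construct the network from layers of the form
$$Z^{(l)}=\sigma(QZ^{(l-1)}W_l+\mathbf 1b_l), \tag{2}$$
where $b_l$ is a row vector. We say that node $v$ *receives* row $v$ of $QZ^{(l-1)}$.

**Lemma 1.** *(a) For $t_l>0$, replacing $(W_l,b_l)$ by $(t_lW_l,\,t_1\cdots t_l\,b_l)$ multiplies $Z^{(l)}$ by $t_1\cdots t_l$.*

*(b) Suppose that the pairs $(W_l,b_l)$ come from a finite set and that $\max(1,\|W_l\|)\le s'<s$. For large $\gamma$, the signals $X^{(l)}=\tilde D^{1/2}[Z^{(l)},\gamma\mathbf 1]$ are those of an $s$-GCN.*

*Proof.* Both parts use the positive homogeneity of $\sigma$, and (a) follows by induction. For (b), note that $P\tilde D^{1/2}=\tilde D^{1/2}Q$, and take the weight
$$\begin{pmatrix}W_l&0\\ b_l/\gamma&1\end{pmatrix}.$$
Its norm is at most $s'+\|b_l\|/\gamma$. Zero channels can be added to equalize the widths. ∎

**Lemma 2.** *For every vector-valued map $g$ on a finite set $Y\subset\mathbb R^m$, there are $W,b,U$ with $\sigma(yW+b)U=g(y)$ for all $y\in Y$.*

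*Proof.* Choose a linear functional that is injective on $Y$, with values $t_1<\dots<t_n$, and choose $t_0<t_1$. The matrix $(\sigma(t_i-t_{j-1}))_{i,j}$ is triangular with positive diagonal, hence invertible. ∎

We call such a layer a *look-up layer*. Its matrix $U$ is absorbed into the next weight or into the read-out.

**Lemma 3.** *Let $x$ be a soliton with connected support $S$, and let $0\le y\le x$ with $y\ne x$. Then $\Phi^j(y)\le x$ for all $j$, and $\Phi^j(y)=0$ for large $j$.*

*Proof.* The first claim is monotonicity. If $y_u<x_u$, then $\Phi(y)<x$ on $S\cap\Gamma(u)$. Hence $\Phi^{|S|}(y)\le\theta x$ for some $\theta<1$. On $S$, we have $\Phi(\theta x)=\sigma(\theta x-(1-\theta))$, and elsewhere $\Phi(\theta x)=0$. Therefore
$$\Phi(\theta x)\le\sigma\Big(\theta-\frac{1-\theta}{\max x}\Big)\,x .$$
The coefficient drops by at least a fixed amount in each step until it reaches zero. ∎

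The last lemma is needed only for free colors. A node cannot tell which part of an average is its own contribution, and colors may collide. The lemma shows that two layers nevertheless certify the identity of a node.

The *symbol* of $u$ is $\ell(u):=(\tilde d_u,c_u,q_u)$. Let $\nu(u)$ be the empirical distribution of the symbols on $\Gamma(u)$. The *view* of $v$ is the empirical distribution of $\nu(u)$ over $u\in\Gamma(v)$. A *pattern* is a rooted tree $(H,w)$ of depth at most two, with at least three nodes, labelled by symbols with distinct colors, such that the symbols on $\Gamma(w)$ record the true degrees in $H$. We identify the nodes of a pattern with their symbols.

**Lemma 4.** *If a node $v$ of any graph has the same view as the root $w$ of a pattern, then $\ell(v)=w$, and $\ell$ maps $\Gamma(v)$ bijectively onto $\Gamma(w)$.*

*Proof.* The sets $\Gamma(y)$, $y\in\Gamma(w)$, are distinct. So there is a unique map $h:\Gamma(v)\to\Gamma(w)$ such that $\nu(u)$ is uniform on $\Gamma(h(u))$. Each point has exactly $j=\tilde d_v/\tilde d_w$ preimages. For $u\in\Gamma(v)$, both $\ell(u)$ and $\ell(v)$ lie in $\Gamma(h(u))$. In particular, $\ell(v)\in\bigcap_{y\in\Gamma(w)}\Gamma(y)$.

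Suppose that $\ell(v)\ne w$. Then $w$ is a leaf and $\ell(v)$ is its neighbor $z$. Hence $\tilde d_v=\tilde d_z\ge3$ and $j=\tilde d_v/2\ge2$. There are two cases.

- If $h(v)=w$, then $j$ neighbors of $v$ have symbol $w$. They are leaves, so $h$ maps them to $w$. Together with $v$, this gives $j+1$ preimages of $w$.
- If $h(v)=z$, then $\ell$ is injective on $\Gamma(v)$. A preimage of $w$ differs from $v$ and has its symbol in $\{w,z\}$, so there is at most one.

Both cases are impossible. Thus $\ell(v)=w$, so $j=1$ and $h$ is a bijection.

Suppose next that $y:=h(v)\ne w$, and note that $\ell(\Gamma(v))=\Gamma(y)$. If $y$ has a neighbor $z\ne w$, take $u\in\Gamma(v)$ with $\ell(u)=z$. Then $z\in\Gamma(h(u))$ forces $h(u)=y$. If $y$ is a leaf, take $u\in\Gamma(v)$ with $\ell(u)=y$. Then $u$ is a leaf attached to $v$, and again $h(u)=y$. In both cases $u\ne v$, which contradicts injectivity. Hence $h(v)=w$, and the claim follows from $\tilde d_v=\tilde d_w$. ∎

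### B.2 The construction

Set $R=7r+2$ for both kinds of tags. The *card* of $u$ is $(c_u,c(\Gamma(u)),q_u)$.

**Step 1: Silencing hubs.** The network begins with $n\le R+2$ look-up layers. During these layers, each node has a state from a finite set, encoded as a one-hot vector, or is *blank*, encoded as zero. Hubs start blank, and a node becomes blank whenever its closed neighborhood contains a blank node. A non-hub receives one of finitely many vectors. By Lemma 2, its next state can be any function of the distribution of states on its closed neighborhood.

To keep the hubs blank, the embedding has one more channel $\alpha$, equal to $\tilde d_v^{\,n}$ at hubs and to $0$ elsewhere. It is updated by $\alpha\leftarrow Q\alpha$. For $l\le n$, we have $(Q^l\alpha)_v=0$ if $B(v,l)$ contains no hub. Otherwise $(Q^l\alpha)_v\ge(\Delta+1)^{-n}$, as one sees from the walk that goes to the nearest hub and stays there.

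In layer $l$, subtract a large fixed multiple of $(Q^l\alpha)_v$ from the pre-activations of all look-up units. These pre-activations are otherwise bounded. So every node within distance $l$ of a hub becomes blank, and the other nodes are unaffected. The channel $\alpha$ is dropped after layer $n$.

**Step 2: Surveying the neighborhood.** With local identifiers, the embedding gives each non-hub its card. With free colors, two layers compute the view. A node whose view is that of the root of a pattern takes the card of that root, and all other nodes become blank. By Lemma 4, every card obtained is correct, and $c$ is injective on the closed neighborhood of its owner.

In the next $R$ layers, the state of $u$ is a pair $(I_j(u),\mathcal K_j(u))$ of sets of cards. Initially, both sets consist of the card of $u$. Put $\mathcal K_{j+1}(u):=\bigcup_{w\in\Gamma(u)}\mathcal K_j(w)$. Let $I_{j+1}(u)$ consist of those cards in $\bigcup_{w\in\Gamma(u)}I_j(w)$ whose color list equals the set of colors of the cards in this union. With free colors, $u$ becomes blank if more than one card qualifies.

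By induction, at a non-blank node this union is the set of cards of $\Gamma(u)$, and the card of $u$ qualifies. With local identifiers, $I_{j+1}(u)$ consists of the cards of $u$ and its twins; the induction continues because a twin of a node of $\Gamma(u)$ also lies in $\Gamma(u)$. With free colors, $I_{j+1}(u)$ consists of the card of $u$ alone. Finally, $\mathcal K_R(u)$ is the set of cards of $B(u,R)$.

With free colors, the last layer makes one more check. Form a graph on colors by joining the color of each card in $\mathcal K_R(u)$ to the other colors in its list. If this graph has a cycle, $u$ becomes blank. Otherwise, every path in $B(u,R)$ maps to a non-backtracking walk in a forest, so its two ends have different colors.

For both kinds of tags, we have obtained the following.

> If $u$ is not blank, then $B(u,R)$ is hub-free and has distinct colors. The state of $u$ determines the colored graph on $B(u,R-1)$, its degrees and features, and the position of $u$ up to twins.

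If $v$ is good, then no node of $B(v,r)$ is blank, since $r+R+2=8r+4$.

**Step 3: Writing to memory.** Let $v$ have a home and lie within distance $r$ of a non-blank node. Then
$$B(v,6r+2)\text{ is hub-free and has distinct colors.} \tag{3}$$
By a fixed rule applied to the colored neighborhood of $v$, order its homes $S_{v,1},\dots,S_{v,m}$ and choose a soliton $x^{v,i}$ with support $S_{v,i}$. The *record* $\beta_v$ lists $c_v$, $c(\Gamma(v))$, the distances from $v$ to its homes, and whether $v$ is pinned. All of this is determined by the colored ball $B(v,2r)$ with its degrees. In particular, only finitely many records and soliton values occur.

The memory has a channel for each triple $(\beta,y,i)$, where $\beta$ is a record, $y\in\Sigma$, and $i$ is an index. Each non-blank node $u$ writes $x_u^{v,i}$ into channel $(\beta_v,q_v,i)$ for every $v\in B(u,r)$ and every $i$. Solitons take equal values at twins, so this is a function of the state of $u$. It is thus a linear function of the one-hot vector. Blank nodes write nothing.

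A *hold layer* applies $\Phi$ to every memory channel and has weight $aI$. By (3), distinct solitons that share a channel have supports at distance at least $3$. No closed neighborhood meets two of them, so they evolve independently. A completely written soliton stays fixed. An incompletely written one vanishes by Lemma 3. It does so within a bounded number of layers, because there are finitely many cases. We apply that many hold layers.

Let $V_0$ be the set of nodes that have a surviving soliton. All solitons of good nodes survive. For $y\in\Sigma^{V_0}$, let $Z[y]$ be the memory in which each surviving $x^{v,i}$ is placed in channel $(\beta_v,y_v,i)$. The current memory is $Z[q]$, and hold layers fix every $Z[y]$.

**Step 4: Updating and reading.** Starting from $Y_0=Z[y]$, apply $2r$ *probe layers*
$$Y_0\leftarrow\Phi(Y_0),\qquad Y_j\leftarrow\sigma(QY_{j-1})\quad(1\le j\le2r).$$
Afterwards $Y_j=Q^jZ[y]$. In the next layer, node $u$ therefore receives its rows of $Q^jZ[y]$ for $1\le j\le2r+1$. These also determine its row of $Z[y]=\sigma(aQZ[y]-1)$.

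Say that $u$ *hears* $v\in V_0$ if a surviving soliton of $v$ has its support within distance $2r+1$ of $u$. For $x\ge0$, we have $(Q^jx)_u>0$ exactly when $\mathrm{dist}(u,\operatorname{supp}x)\le j$. Any two heard nodes are within distance $6r+2$ of each other. By (3), they have different colors, and their records show whether they are adjacent. Hence the received vector determines:

- the record and the state $y_v$ of every heard node $v$;
- the value at $u$ of each surviving soliton of such a node;
- the distance from $u$ to its support, if this is at most $2r+1$.

Only finitely many vectors can be received. Indeed, the vector is zero if $u$ hears no node, and otherwise $B(u,2r+1)$ is hub-free by (3). So Lemma 2 applies, and we use it in two ways.

*Update.* Let $y'$ be the result of one round of the program on the subgraph induced by $V_0$. If $x_u^{v,i}>0$ for a surviving soliton, then $u\in B(v,r)$, so $u$ hears $v$ and all neighbors of $v$ in $V_0$. The received vector thus determines $y_v'$. It follows that one look-up layer produces $Z[y']$. Only finitely many such layers are needed, since there are finitely many update maps on multisets of size at most $\Delta$.

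*Read.* For each heard node $v$, put the one-hot vector of $y_v$ into block $c_v$. Put it also into block $*$ if $v$ is pinned and all the distances listed in $\beta_v$ equal those observed at $u$. This condition forces $u=v$, and it holds when $u=v$ is good and pinned. Every node of $V_0$ hears itself.

We perform $T$ updates and then read. If all nodes of $B(v,T)$ are good, they lie in $V_0$. The state of $v$ after $T$ rounds on the induced subgraph is then $q_v^{(T)}$.

**Step 5: Reducing the norms.** Fix $s'\in(a,s)$. Let $M\ge s'$ bound the norms of the finitely many weights used above, including the absorbed matrices. Organize each of the $T+1$ rounds as $k_0+1$ hold layers, $2r$ probe layers and one look-up layer. The first hold layer absorbs the matrix $U$ of the preceding round. Thus $k_0$ layers of a round have norm $a$, and the other $2r+2$ have norm at most $M$. Choose $k_0$ so large that
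$$t:=(M/s')^{(2r+2)/k_0}\le s'/a .$$

Using Lemma 1(a), scale the former layers by $t$ and the latter by $s'/M$. All norms are now at most $s'$, and the factors in each round multiply to $1$. Scale the boundedly many layers of Steps 1–3 by $s'/M$, and undo the resulting constant factor in the read-out. To reach any prescribed depth $L\ge k(T+1)$, for a suitable constant $k$, insert further hold layers with factor $1$ before the first round.

Over all programs, $T$ and $L$, only finitely many pairs $(W_l,b_l)$ occur. Lemma 1(b) now gives the required $s$-GCNs with a common embedding and read-out. ∎

## C Proofs of Theorems 1, 2 and 5

**Lemma 5.** *On a finite graph with independent input rows, every $s$-GCN satisfies*
$$\sum_v\operatorname{Var}X_v^{(L)}\le\sum_v\big(s\,\rho(B(v,L))\big)^{2L}\operatorname{Var}X_v^{(0)}.$$

*Proof.* Replace row $v$ by an independent copy, and let $E_v^{(l)}$ be the resulting change in $X^{(l)}$. It is supported on $B(v,l)$. For $l<L$, both $E_v^{(l)}$ and $PE_v^{(l)}$ are supported on $B(v,L)$. Since $\sigma$ is $1$-Lipschitz,
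$$\|E_v^{(l+1)}\|_{\rm F}\le s\,\rho(B(v,L))\,\|E_v^{(l)}\|_{\rm F}.$$
The Efron–Stein inequality, applied to each entry, gives $\sum_v\operatorname{Var}X_v^{(L)}\le\frac12\sum_v\mathbb E\|E_v^{(L)}\|_{\rm F}^2$. Finally, $\mathbb E\|E_v^{(0)}\|_{\rm F}^2=2\operatorname{Var}X_v^{(0)}$. ∎

*Proof of Theorem 1.* The number $\rho(B(v,L))$ is a bounded function of $B(v,L+1)$, and $\rho(B(o,L))\le\rho$. Hence (i) follows from Lemma 5 and local convergence.

For (ii), choose $a\in(1/\rho,s)$. By Theorem 3, $G$ almost surely has an $a$-soliton with connected support. Choose $r$ so that all nodes of $B(o,T)$ have a home with probability greater than $1-\varepsilon/2$. Then choose $\Delta$ so that $B(o,T+8r+4)$ is hub-free with probability greater than $1-\varepsilon/2$. Both events depend on a ball of fixed radius. Local convergence and Theorem 4 complete the proof. ∎

*Proof of Theorem 2.* Choose $a\in(1/\rho_\Delta,s)$. We bound $\rho(B(v,n+1))$ from below, following Nilli (1991). It equals $1$ if $v$ is isolated. Otherwise, take an edge $vv'$, and let $h(u)$ be the distance from $u$ to $\{v,v'\}$. With $\theta:=(\Delta-1)^{-1/2}$, put $f_u:=\theta^{h(u)}$ if $h(u)\le n$, and $f_u:=0$ otherwise.

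A node $u$ has at most $\tilde d_u-2\le\Delta-1$ neighbors on the next level. Hence $w_j:=\theta^{2j}|\{h=j\}|$ is non-increasing, and $\langle f,f\rangle\ge(n+1)w_n$. Moreover,
$$\langle f,(I-Q)f\rangle=\sum_{uu'\in E}(f_u-f_{u'})^2\le(1-\theta)^2\sum_u(\tilde d_u-2)f_u^2+\Delta w_n .$$
We have $(\tilde d_u-2)/\tilde d_u\le\frac{\Delta-1}{\Delta+1}$ and $\frac{\Delta-1}{\Delta+1}(1-\theta)^2=1-\rho_\Delta$. Therefore
$$\rho(B(v,n+1))\ge\rho_\Delta-\frac{\Delta}{n+1}.$$
Fix $n$ so that $a$ times the right-hand side exceeds $1$. The volume of the ball is bounded in terms of $\Delta$ and $n$. Theorem 3 thus gives one $r$ for which every node of every such graph has a home. There are no hubs, so all nodes are good, and Theorem 4 applies.

For the impossibility claim, take a $\Delta$-regular graph of girth greater than $2L+1$, with independent uniform features. Then $\rho(B(v,L))\le\rho_\Delta$. By Lemma 5, the average variance of the read-out is $O((s\rho_\Delta)^{2L})$. A correct output has variance bounded away from zero, which is a contradiction for large $L$. ∎

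*Proof of Theorem 5.* Choose $a\in(1/\rho,s)$. A *branch* is a component of $G-o$. We first show that, almost surely, every infinite branch contains a connected soliton support.

Let $S$ be the union of the connected soliton supports of least cardinality. It is non-empty by Theorem 3. Let every node divide a unit mass equally among its nearest nodes in $S$. By the mass-transport principle for local limits, the root sends and receives the same expected mass. Consequently, almost surely every node receives finite mass (Aldous & Lyons, 2007).

Suppose that an infinite branch contains none of these supports. Any support that meets the branch then contains $o$, so the branch meets $S$ in a finite set. The nodes of the branch send their mass to this set or to those nodes of $S$ outside the branch that are nearest to $o$. Finitely many nodes therefore receive infinite mass in total, which is a contradiction.

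If two branches contain connected soliton supports, then $o$ is pinned for all large $r$. Indeed, any other node lies outside one of the two branches, and is strictly farther than $o$ from the support in that branch.

A node of the 2-core whose $h$-ball is a tree is the midpoint of a path of length $2h$. By König's lemma, the probability that $o$ is such a midpoint without having two infinite branches tends to $0$ as $h\to\infty$. Choose $h$ so that this probability is less than $\varepsilon/4$. Then choose $r$, $\Delta$ and $K$, in that order, so that each of the following fails with probability less than $\varepsilon/4$:

- all nodes of $B(o,T)$ have a home, and $o$ is pinned if it has two infinite branches;
- $B(o,T+8r+4)$ is hub-free;
- the colors on this ball are distinct.

Being good, being pinned and being such a midpoint are local properties. Local convergence and Theorem 4 give the first claim.

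The local limit of $G_{N,d/N}$ is the Poisson Galton–Watson tree. If it is finite, its spectral radius is $1$. If it is infinite, it almost surely contains a path $\Lambda$ of $n$ nodes of degree two for every $n$. The constant test vector gives $\rho(\Lambda)\ge1-2/(3n)$. Hence $\rho=1$.

If $s>6$, take $a=6$. In a tree with at least three nodes, the signal equal to $1/2$ at one leaf and to $0$ elsewhere is a $6$-soliton. Thus every leaf is pinned, and every finite branch also contains a soliton support. The root of any such tree is therefore pinned for large $r$, and the same argument applies. ∎

## D Proof of Theorem 6

Put $d:=Np$, $\eta:=\sqrt{(\log N)/d}$ and $H:=(A-\mathbb EA)/\sqrt{d(1-p)}$. We use the following known results.

- $\|H\|\to2$ in probability (Benaych-Georges et al., 2020).
- The empirical spectral distribution of $H$ converges in probability to the semicircle law on $[-2,2]$ (see Tran et al., 2013). Its moments $m_k$ satisfy $m_k^{1/k}\to2$ along even $k$.
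- A convex $\Lambda$-Lipschitz function of independent $[0,1]$-valued variables deviates from its median by more than $t$ with probability at most $4e^{-t^2/(4\Lambda^2)}$ (Talagrand's inequality).
- A sum of independent centered variables, each bounded by $\delta$ and with total variance at most $w$, has modulus at least $t$ with probability at most $2(ew/(\delta t))^{t/\delta}$ (Bennett's inequality).

For the last two, see Boucheron et al. (2013). Let $\phi$ be the unit vector proportional to $\tilde D^{1/2}\mathbf 1$, and put $M:=2s_*(P-\phi\phi^\top)$.

**Lemma 6.** *Fix an even $k$. With probability $1-o(1)$,*
$$\|M\|\le2+o(1),\qquad\max_v|(M^k)_{vv}-m_k|=o(1),\qquad\max_{u\ne v}|(M^k)_{uv}|=O(\eta^{1/(k+1)}).$$

*Proof.* By the Chernoff and Markov inequalities, with probability $1-o(1)$,
$$\max_v|\tilde d_v/d-1|=O(\eta),\qquad\sum_v(\tilde d_v-d)^2\le Nd\sqrt{\log N}.$$
Let $\Pi_\phi:=I-\phi\phi^\top$ and $\Pi:=I-\mathbf 1\mathbf 1^\top/N$. Then $\|\Pi_\phi-\Pi\|=O(\eta)$ and $P-\phi\phi^\top=\Pi_\phi P\Pi_\phi$. Substitute
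$$\tilde A=p\mathbf 1\mathbf 1^\top+(1-p)I+\sqrt{d(1-p)}\,H .$$
The contribution of the first term to $\Pi_\phi P\Pi_\phi$ has norm
$$p\|\Pi_\phi\tilde D^{-1/2}\mathbf 1\|^2\le p\sum_v\big(\tilde d_v^{-1/2}-\tilde d_v^{1/2}/d\big)^2=O(\sqrt{\log N}/d).$$
That of the second has norm $O(1/d)$. Hence $\|M-\hat H\|=O(\eta)$, where $\hat H:=\Pi H\Pi$. This proves the norm bound. It remains to prove the other two claims for $\hat H$.

For $z\in[0,1/4]$ and $\|x\|\le2$, consider
$$\max_{\|y\|\le8}\big\{2x^\top y-y^\top(I-z\hat H)y\big\}.$$
This is a convex $O(d^{-1/2})$-Lipschitz function of the edge indicators. It equals $x^\top(I-z\hat H)^{-1}x$ when $\|\hat H\|\le3$. By Talagrand's inequality, it is within $O(\eta)$ of its median with probability $1-O(N^{-3})$.

Apply this to all standard basis vectors and to all sums of two distinct ones. By symmetry, the median is constant within each of these two families. So, with probability $1-o(1)$, the diagonal entries of $(I-z\hat H)^{-1}$ agree with each other up to $O(\eta)$, and so do the off-diagonal entries. The rows have norm at most $4$, so the off-diagonal entries are $O(\eta+N^{-1/2})=O(\eta)$.

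Take $z=0,h,\dots,kh$ with $h:=\eta^{1/(k+1)}$. Uniformly for $|t|\le3$,
$$\frac1{k!\,h^k}\sum_{j=0}^k(-1)^{k-j}\binom kj\frac1{1-jht}=\frac{t^k}{\prod_{j=0}^k(1-jht)}=t^k+O(h).$$
Thus the off-diagonal entries of $\hat H^k$ are $O(h+\eta/h^k)=O(h)$, and its diagonal entries agree up to $O(h)$. Their average tends to $m_k$, because $\hat H-H$ has rank at most two and the norms are bounded. ∎

*Proof of Theorem 6.* By Lemma 6, with probability $1-o(1)$ we have $\|P-\phi\phi^\top\|\le(1+o(1))/s_*<1$. The graph is then connected, and this norm is $\lambda$. Oono & Suzuki (2020, Theorems 1 and 2) show that each layer multiplies the Frobenius distance to $\mathcal M$ by at most $s\lambda$. This proves (i).

For (ii), choose an even $k$ with $2(13/m_k)^{1/k}\le1+\varepsilon/2$. Put $g:=(2s_*)^k/m_k$ and
$$\Theta:=g\,(Q^k-\mathbf 1\pi^\top)=m_k^{-1}\tilde D^{-1/2}M^k\tilde D^{1/2}.$$
By Lemma 6 and the degree estimate, there is a constant $\kappa=\kappa(k)$ such that, with probability $1-o(1)$, for all $v$,
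$$|\Theta_{vv}-1|\le\tfrac18,\qquad\sum_u\Theta_{vu}^2\le\kappa,\qquad\max_{u\ne v}|\Theta_{vu}|\le\delta:=\max\{\kappa\eta^{1/(k+1)},\,1/\log N\}.$$
Fix such a graph and any $q$. Let $K:=\lceil8e\kappa\delta^{-1}N^{24\delta}\rceil$. Then $K=N^{o(1)}$, and $K=O(\log N)$ when $d\ge(\log N)^{2k+3}$.

Split $Z=[Z^+,Z^-]$ according to the sign. The signed code $S:=Z^+-Z^-$ is that of the count sketch (Charikar et al., 2002). Each entry of $Y:=\Theta S$ has the form
$$Y_{vi}=\Theta_{vv}S_{vi}+\sum_{u\ne v}\Theta_{vu}S_{ui}.$$
The terms of the sum are independent, centered and bounded by $\delta$, and their total variance is at most $\kappa/K$. By Bennett's inequality, the sum exceeds $1/8$ in modulus with probability at most $2N^{-3}$. A union bound over the $NK|\Sigma|$ entries gives $\max_{v,i}|Y_{vi}-S_{vi}|\le1/4$ with probability $1-o(1)$. On this event,
$$Z^\pm=\sigma(\pm2Y-\tfrac12)-\sigma(\pm2Y-\tfrac32). \tag{4}$$

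We now build a period of $k$ layers of the form (2), acting on $[Z,\mathbf 1\pi^\top Z]$. The first $k-1$ layers have identity weights. Their signals are non-negative, so the ReLU has no effect. The last layer receives $[Q^kZ,\mathbf 1\pi^\top Z]$, of which $Y$ is a fixed linear function. It computes the four ReLU terms in (4) and passes the column means on. Its weight has norm at most $8g+1$.

The differences in (4) are absorbed into the first layer of the next period, which then has norm $\sqrt2$, or into the read-out. Each period restores exactly the same signal, so the single event above covers all depths. Summing the channels of $Z$ over colors and signs gives the one-hot vector of $q_v$.

The norm bounds in a period multiply to $\sqrt2\,(8g+1)\le13g$. By Lemma 1(a), we can rescale the layers, with factors whose product over a period is $1$, so that each has norm at most $(13g)^{1/k}\le(1+\varepsilon/2)s_*$. Lemma 1(b) completes the proof.

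If $d=N^{o(1)}$, the entries of $g\mathbf 1\pi^\top$ are $N^{-1+o(1)}$. The same argument then applies with $\Theta=gQ^k$, and the column means are not needed. ∎
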